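# A Short Proof of the Regret Bound for Random Effect Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the Bayes regret bound of Zhu and Kveton (2022) for ReUCB, an algorithm for Gaussian bandits whose arm means are scattered around an unknown center. The original proof places a prior on the center, computes a hierarchical posterior, and lets the prior become flat. We compute no posterior. The decisions of ReUCB depend only on differences of rewards, and one covariance identity shows that its estimation error is independent of those differences. The bound then follows from one Gaussian tail estimate and a harmonic sum. We obtain both parts of the theorem, with the original constants, for every fixed center and every horizon $n\ge2$. At $n=1$ the published inequality is false.

## 1 INTRODUCTION

In a *random-effect bandit*, an agent repeatedly chooses among $K$ arms whose mean rewards were drawn from a common distribution. The center $\mu_0$ of that distribution is hidden from the agent, so each reward carries information about all arms. Zhu and Kveton (2022) introduced this setting together with an upper confidence bound (UCB) algorithm for it, ReUCB. Their main theorem bounds its Bayes regret in the Gaussian case.

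The obstacle in the analysis is the estimate of $\mu_0$. It couples all arms, through weights that depend on the past decisions of the agent. Zhu and Kveton deal with this by treating $\mu_0$ as random with an improper flat prior, under which their estimator is a posterior mean.

We use a symmetry instead. Adding a constant to all rewards changes none of the decisions of ReUCB, so the sequence of pulled arms is a function of reward differences. For fixed pull counts, the estimation error is independent of those differences. Therefore, *given the pulled arms, the error is distributed as if the pulls had been scheduled in advance*. The regret analysis needs to know nothing else about its distribution.

Our contribution is a proof built on this observation. First, it is simpler: it has no hyperprior, posterior, limit, confidence event, or telescoping potential. Second, it covers two points that the original argument leaves open, a fixed value of $\mu_0$ and the $K$ forced initial pulls. Finally, it is self-contained. The whole proof is Section 5.2 and the single lemma in Appendix A.

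## 2 RANDOM-EFFECT BANDITS

Fix $\mu_0\in\mathbb R$ and $\sigma_0,\sigma>0$. For $k\in[K]$ and $j\ge1$, the mean of arm $k$ and the reward of its $j$-th pull are

$$\mu_k=\mu_0+\sigma_0Z_k,\qquad r_{k,j}=\mu_k+\sigma Z_{k,j},$$

where all $Z_k$ and $Z_{k,j}$ are independent standard normal variables. As usual, we regard the whole table $(r_{k,j})$ as drawn before the first round (Lattimore and Szepesvári, 2020). In round $t$, the agent pulls an arm $I_t$ and sees the next unread entry in its row. With $\mu_*=\max_k\mu_k$, the *Bayes regret* is

$$R_n=\sum_{t=1}^n\mathbb E[\mu_*-\mu_{I_t}].$$

We abbreviate

$$\lambda=\frac{\sigma^2}{\sigma_0^2},\qquad \beta=1+\frac{\lambda}{K},\qquad s^2=\frac{\sigma^2}{1+\lambda}=\frac{\sigma_0^2\sigma^2}{\sigma_0^2+\sigma^2}.$$

## 3 MODEL ESTIMATION

Suppose that each arm $k$ has been pulled $n_k\ge1$ times, with sample mean $\bar r_k$. Put

$$w_k=\frac{n_k}{n_k+\lambda},\qquad W=\sum_{i=1}^Kw_i,\qquad \bar r_0=\frac1W\sum_{i=1}^Kw_i\bar r_i .$$

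The estimate of $\mu_k$ and its squared width are

$$\hat\mu_k=(1-w_k)\bar r_0+w_k\bar r_k,\qquad \tau_k^2=\sigma_0^2(1-w_k)\Big(1+\frac{1-w_k}{W}\Big).\tag{1}$$

These are the formulas of Zhu and Kveton (2022), rewritten using $(1-w_k)n_k=\lambda w_k$. The estimate is the best linear unbiased predictor (BLUP) of Henderson (1975), but we use (1) only as a definition. Note that $\bar r_0$ and $\hat\mu_k$ are weighted averages of the observed rewards, and that $\tau_k$ depends only on the pull counts.

## 4 ALGORITHM

A subscript $t$ denotes the value of a statistic at the start of round $t$. ReUCB knows $\sigma_0^2$ and $\sigma^2$, and has a parameter $a>0$. It pulls $I_t=t$ in rounds $t\le K$. Afterwards it pulls

$$I_t\in\arg\max_{k\in[K]}U_{k,t},\qquad U_{k,t}=\hat\mu_{k,t}+\tau_{k,t}\sqrt{a\log t},$$

with a fixed rule for choosing from the set of maximizers.

### 4.1 Related Analyses

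The only earlier proof of the bound that we know of is that of Zhu and Kveton (2022). The width bound (2) below is theirs, and we reprove it in one line. Zhu and Qiu (2024) use the same estimator for best-arm identification. Other Bayes regret analyses assume a known prior (Russo and Van Roy, 2014; Atsidakou et al., 2023) or a known proper hyperprior (Hong et al., 2022; Aouali et al., 2023). They condition on the full history, and do not apply as stated when $\mu_0$ is an unknown constant. Our one-sided regret decomposition comes from the Gaussian process analysis of Russo and Van Roy (2014).

Both ideas in our lemma have precedents. It is classical that, for a fixed design, the error of a BLUP is uncorrelated with all contrasts of the data (Jiang, 1997; Stein, 1999). The link between contrasts and flat priors goes back to Harville (1974). Chen and Andrews (2023) observe that many bandit algorithms are invariant to shifts, and condition on differences to obtain exact inference on fixed arm means in batched Gaussian experiments. We combine these ideas for random arm means, and show that together they replace the posterior in a regret analysis.

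## 5 REGRET ANALYSIS

The following is the main theorem of Zhu and Kveton (2022), in the notation of Section 2. Note that $K\beta=K+\sigma^2/\sigma_0^2$.

**Theorem 1.** *Let $K\ge1$, $n\ge2$, and $\mu_0\in\mathbb R$ be arbitrary, and put*

$$B=\frac{a\log(1+n/\lambda)}{\log(1+1/\lambda)}\,\beta\sigma_0^2K\log n .$$

*(1) If $a\ge1$, then ReUCB satisfies*

$$R_n\le2\sqrt{nB}+K\beta s\sqrt{8n/\pi}.$$

*(2) If $a\ge2$, then ReUCB satisfies*

$$R_n\le2\sqrt{nB}+K\beta s\sqrt{2/\pi}\,(1+\log n).$$

### 5.1 Discussion

The two proofs compare as follows.

| Step | Zhu and Kveton (2022) | This paper |
|---|---|---|
| Law of the error | Posterior of $\mu_k$ given $\mu_0$, posterior of $\mu_0$ under a hyperprior, flat limit, marginalization | One covariance identity and shift invariance |
| Regret in one round | Two confidence events and two tail terms | No events and one tail term |
| Sum of squared widths | Comparison of $x$ with $\log(1+x)$, then telescoping | Harmonic sum |
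| Fixed $\mu_0$ | Not deduced from the flat prior | $\mu_0$ is fixed throughout |
| Rounds $t\le K$ | Treated as if $I_t$ maximized the UCB | Expected maximum of $K$ normals |

The main saving is in the first row, and it comes from conditioning on less. When $\mu_0$ is fixed, the law of $\mu_k$ given the *full history* is $\mathcal N\big((1-w_k)\mu_0+w_k\bar r_k,\ (1-w_k)\sigma_0^2\big)$, which is not centered at $\hat\mu_k$. To make $\hat\mu_k$ a posterior mean, one must change the model, compute the new posterior, and then transfer the result back. This would remain necessary if the original proof were shortened by the decomposition of Russo and Van Roy (2014). Given only the *pulled arms*, the error is already centered in the original model.

The published statement does not exclude $n=1$, but it fails there. Take $K=2$, $\sigma_0=1$, and $\sigma=0.1$. Then $R_1=\mathbb E\max(Z_1,Z_2)=1/\sqrt\pi>0.56$, while $B=0$ and both bounds are below $0.33$. Our inequality (5) below holds for all $n\ge1$ and $a>0$. It implies Theorem 1, and reduces the last term of each part by a factor of $2\sqrt\beta$.

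We use Gaussianity to pass from zero correlation to independence. We therefore make no claim about the separate sub-Gaussian extension in the appendix of Zhu and Kveton (2022).

### 5.2 Proof of Theorem 1

We use two textbook facts about standard normal variables. The first is

$$\mathbb E(Z-b)^+\le\mathbb E\big[Z\,\mathbb 1\{Z>b\}\big]=\frac{e^{-b^2/2}}{\sqrt{2\pi}}\qquad(b\ge0).$$

The second is $\mathbb E\max_{k\le K}Z_k\le\sqrt{2\log K}$, which follows by optimizing over $u>0$ in Jensen's bound $\exp(u\,\mathbb E\max_kZ_k)\le Ke^{u^2/2}$.

**One round.** Let $t>K$. Every weight $w_i$ is at least $1/(1+\lambda)$, so $(1-w_k)/W\le\lambda/K$, and (1) gives

$$\tau_{k,t}^2\le\frac{\beta\sigma^2}{n_{k,t}+\lambda}\le\beta s^2.\tag{2}$$

Since $I_t$ has the largest UCB,

$$\mu_*-\mu_{I_t}\le(U_{I_t,t}-\mu_{I_t})+\sum_{k=1}^K(\mu_k-U_{k,t})^+ .$$

Condition on $I_1,\dots,I_t$, which fixes the pulled arm and all widths. By Lemma 2 in Appendix A, each $\mu_k-\hat\mu_{k,t}$ then has law $\mathcal N(0,\tau_{k,t}^2)$. So the first term has conditional mean $c_t:=\tau_{I_t,t}\sqrt{a\log t}$, and the $k$-th summand has conditional mean $\tau_{k,t}\,\mathbb E(Z-\sqrt{a\log t})^+$. By the first fact and (2),

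$$\mathbb E[\mu_*-\mu_{I_t}]\le\mathbb E[c_t]+Ks\sqrt{\frac{\beta}{2\pi}}\;t^{-a/2}.\tag{3}$$

For $t\le K$, the left side equals $\sigma_0\,\mathbb E\max_kZ_k$. By the second fact, (3) also holds in these rounds, with $c_t:=\sigma_0\sqrt{2\log K}$.

**All rounds.** For $K<t\le n$, the pairs $(I_t,n_{I_t,t})$ are distinct elements of $[K]\times[n]$. Also $\sum_{j=1}^n(j+\lambda)^{-1}\le\log(1+n/\lambda)$. Hence (2) yields

$$\sum_{t=1}^nc_t^2\le V:=2\sigma_0^2\min\{n,K\}\log K+a\beta\sigma^2K\log(1+n/\lambda)\log n.\tag{4}$$

Summing (3) and applying the Cauchy–Schwarz inequality, we get

$$R_n\le\sqrt{nV}+Ks\sqrt{\frac{\beta}{2\pi}}\,\sum_{t=1}^nt^{-a/2}.\tag{5}$$

**Constants.** Let $n\ge2$ and $a\ge1$. The sum in (5) is at most $2\sqrt n$, and at most $1+\log n$ when $a\ge2$. Since $\beta\ge1$, this gives the last terms of Theorem 1.

It remains to check that $V\le4B$. The second term of $V$ equals $B\lambda\log(1+1/\lambda)\le B$. The first is at most $3\sigma_0^2K\log n\le3B$. This is clear for $n\ge K$, and for $n<K$ it says that

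$$\frac{2\log K}{K}\le\frac{3\log n}{n}.$$

That holds for $n\ge3$ because $(\log x)/x$ decreases on $[e,\infty)$, and for $n=2$ because the left side is at most $2/e<\frac32\log2$. ∎

## 6 CONCLUSIONS

We have proved the regret bound for ReUCB without a prior on the unknown center. The algorithm acts only on differences of rewards, so its choices leave the law of its estimation error unchanged, and the rest of the analysis is the same as with a known prior. The argument needs known variances. Estimated variances make the weights in (1) depend on the rewards, and we leave that case open.

## A Lemma

**Lemma 2.** *Let $t>K$ and $k\in[K]$. Given $I_1,\dots,I_t$, the error $\mu_k-\hat\mu_{k,t}$ has law $\mathcal N(0,\tau_{k,t}^2)$.*

*Proof.* Fix arms $i_1,\dots,i_t$ such that the event $A=\{I_1=i_1,\dots,I_t=i_t\}$ has positive probability. Let $n_i\ge1$ count the occurrences of arm $i$ in $i_1,\dots,i_{t-1}$, and let $\mathbf r=(r_{i,j})_{i\in[K],\,j\le n_i}$. Compute the statistics of Section 3 from $\mathbf r$ with these deterministic counts, whether or not $A$ occurs, and put $D=\mu_k-\hat\mu_k$.

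The vector $(D,\mathbf r)$ is jointly Gaussian, and $\mathbb E[D]=0$ because $\mu_k$ and all rewards have mean $\mu_0$. On $A$, we have $D=\mu_k-\hat\mu_{k,t}$ and $\tau_k=\tau_{k,t}$. So it suffices to show that $D$ has variance $\tau_k^2$ and is independent of $A$.

Both claims come from one identity. Since $w_i(\sigma_0^2+\sigma^2/n_i)=\sigma_0^2$, every entry $x$ of $\mathbf r$ satisfies

$$\operatorname{Cov}(w_i\bar r_i,x)=\sigma_0^2\,\mathbb 1\{x\text{ is a reward of arm }i\}=\operatorname{Cov}(\mu_i,x).$$

Write $D=\xi-(1-w_k)\bar r_0$, where $\xi=\mu_k-w_k\bar r_k$. Taking $i=k$ in the identity, and summing it over $i$, give respectively

$$\operatorname{Cov}(\xi,x)=0,\qquad\operatorname{Cov}(\bar r_0,x)=\sigma_0^2/W.\tag{6}$$

*Variance.* Both $\bar r_k$ and $\bar r_0$ are weighted averages of entries of $\mathbf r$. So (6) shows that $\xi$ and $\bar r_0$ are uncorrelated, with

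$$\operatorname{Var}(\xi)=\operatorname{Cov}(\xi,\mu_k)=(1-w_k)\sigma_0^2,\qquad\operatorname{Var}(\bar r_0)=\sigma_0^2/W.$$

Thus $\operatorname{Var}(D)=\tau_k^2$.

*Independence.* By (6), $D$ has the same covariance with every entry of $\mathbf r$. It is therefore uncorrelated with the vector of differences $\mathbf r-r_{1,1}\mathbf 1$, and independent of it by joint Gaussianity.

The event $A$ occurs if and only if, for each $K<\ell\le t$, the UCB rule selects $i_\ell$ when applied to the entries of $\mathbf r$ read by the pulls $i_1,\dots,i_{\ell-1}$. Adding a constant to all entries adds that constant to every UCB, and so changes none of these selections. Hence $A$ is determined by $\mathbf r-r_{1,1}\mathbf 1$, and is independent of $D$. ∎
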